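# On the acceleration of the projection and contraction methods by step sizes alone for smooth monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** With the usual prediction steps, the extragradient method and the projection and contraction methods need order $\epsilon^{-2}$ iterations in the worst case to reach residual $\epsilon$. Long steps were recently shown to accelerate the extragradient method on biaffine saddle point problems, and the nonlinear case was left open. We prove that step sizes alone accelerate both methods on every solvable monotone Lipschitz equation with Hölder continuous Jacobian. The iteration and the form of its acceptance test are unchanged, and the iterates remain Fejér monotone. For a Lipschitz Jacobian and any $\delta>0$, a small relaxation factor gives residual $\epsilon$ within $O(\epsilon^{-3/2-\delta})$ evaluations. For a continuously differentiable operator satisfying a local error bound with condition number $\kappa$, relaxation factor $\gamma\in(0,2)$ allows the error eventually to be halved every $O(\kappa^p)$ evaluations, for any $p>\pi/\arccos(\gamma/2-1)$. No rule whose correction steps are at least $\gamma$ times its prediction steps has an exponent below this threshold. Thus the extragradient method is limited to the exponent $3/2$, whereas the projection and contraction methods approach the exponent $1$. With a modified test, the local result extends to nondegenerate complementarity problems.

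**Keywords** Monotone operator · Projection and contraction method · Extragradient method · Long steps · Convergence rate

## 1 Introduction

Let $F:R^n\to R^n$ be monotone and Lipschitz continuous with a known constant $L$, and let $\Omega\subset R^n$ be closed and convex. Consider the variational inequality

$$u^*\in\Omega,\qquad (u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega, \tag{1.1}$$

whose solution set $\Omega^*$ is assumed nonempty. Except in Lemma 2.1 and Sect. 5.2, our results concern $\Omega=R^n$, where (1.1) is the equation $F(u)=0$.

Two classical methods share the following iteration. A predictor

$$\tilde u^k=P_\Omega[u^k-\beta_kF(u^k)] \tag{1.2}$$

is computed and, for a fixed $\nu\in(0,1)$, submitted to the test [10]

$$\beta_k\|F(u^k)-F(\tilde u^k)\|\le\nu\|u^k-\tilde u^k\|. \tag{1.3}$$

If it passes, the new iterate is

$$u^{k+1}=P_\Omega[u^k-\alpha_kF(\tilde u^k)]. \tag{1.4}$$

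The extragradient (EG) method [11] takes $\alpha_k=\beta_k$. The projection and contraction (PC) methods [4, 9, 14, 15] use a relaxation factor $\gamma\in(0,2)$ and take

$$\alpha_k=\gamma\varrho_k\beta_k,\qquad \varrho_k=\frac{(u^k-\tilde u^k)^Td^k}{\|d^k\|^2},\qquad d^k=u^k-\tilde u^k-\beta_k\big(F(u^k)-F(\tilde u^k)\big). \tag{1.5}$$

For $\Omega=R^n$, the two PC methods of [4] coincide.

Cai, Gu and He [4] proved that the PC methods have the ergodic rate $O(1/t)$ known for the EG method [13]. In their experiments, changing the correction step saved about half of the work. This raises the question of how much the choice of the two step sizes can gain.

There is room for a large gain, because the iterates themselves converge slowly. With constant steps, order $\epsilon^{-2}$ iterations are necessary and sufficient to reach $\|F(u^k)\|\le\epsilon$ [6, 7]. Under an error bound

$$\operatorname{dist}(u,\Omega^*)\le(\kappa/L)\|F(u)\|,\qquad\kappa\ge1, \tag{1.6}$$

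the convergence is linear [16], but halving the error can take order $\kappa^2$ iterations. Anchored methods attain the optimal order $\epsilon^{-1}$ [18], but they change the iteration and store an additional vector.

For convex minimization, long steps alone accelerate gradient descent [2, 8]. The closest work to ours is that of Wu, Zheng, Cai and Luo [17], on unconstrained biaffine saddle point problems. They arrange power-law step sizes in van der Corput order. With equal prediction and correction steps they obtain the sharp residual exponent $2/3$, up to an arbitrarily small loss, and with unequal steps a nearly optimal rate. They name the extension beyond biaffine problems as their most important open question.

In this paper we answer that question for smooth monotone equations, by a rule that reacts only to the outcome of the test (1.3). We also determine the role of the relaxation factor. Put

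$$p_\gamma=\frac{\pi}{\arccos(\gamma/2-1)}. \tag{1.7}$$

This number increases from $1$ to $2$ as $\gamma$ runs through $(0,2)$, and $p_1=3/2$. For each $p\in(p_\gamma,2)$ we give a rule for choosing $\beta_k$ that needs no problem constant other than $L$. Up to logarithmic factors, it has the following properties.

- If the Jacobian is Lipschitz continuous, some iterate has residual at most $\epsilon$ within $O(\epsilon^{-2+(2-p)/(3p-1)})$ evaluations. The exponent of $1/\epsilon$ approaches $13/7$ for the EG method and $3/2$ for the PC methods with small $\gamma$. Any Hölder continuous Jacobian gives an exponent below $2$.
- If $F$ is continuously differentiable and (1.6) holds locally, the error is eventually halved every $O(\kappa^p)$ evaluations. If $F$ is affine, residual $\epsilon$ is reached within $O(\epsilon^{-p})$ evaluations.

In the second item, no exponent below $p_\gamma$ is possible for any rule with $\alpha_k\ge\gamma\beta_k$. Hence a separate correction step gains a power of the condition number over every possible implementation of the EG method. We do not claim that the exponents in the first item are optimal.

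The power law and its ordering come from [17]. Related orderings stabilize Chebyshev steps [1]. The new difficulty is that a long step on a nonlinear problem creates an error that can far exceed the current residual, and later long steps amplify it. We postpone a step that fails (1.3), insert shorter steps, and try it again. The main estimate shows that such insertions are rare. As in the analysis of Monteiro and Svaiter [12], we then count the steps that are long on the scale permitted by the smoothness of $F$. Here, however, no Jacobian is evaluated.

Section 2 collects some basic inequalities. Section 3 describes the step sizes and their polynomials, and Sect. 4 studies the rejected steps. The convergence rates are proved in Sect. 5 and the lower bound in Sect. 6. Section 7 concludes the paper.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $g^k=F(u^k)$. The positive constants $c$ and $C$ depend only on $\gamma$ and $p$ and may change from line to line. In the lemmas and proofs, $F$ is scaled so that $L=1$.

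## 2 Preliminaries

Fix $\gamma\in(0,2)$ and $p\in(p_\gamma,2)$. A *trial* consists of (1.2) and the test (1.3). An *accepted* trial is completed by (1.4), and a *rejected* trial sets $u^{k+1}=u^k$. The index $k$ counts all trials, and each costs at most two evaluations of $F$. The method stops if it meets an exact solution.

We allow either $\alpha_k=\gamma\beta_k$ or the choice (1.5). The first choice with $\gamma=1$ is the EG method. If (1.3) holds with $\nu\le1/2$, then

$$|\varrho_k-1|\le\frac{\|u^k-\tilde u^k-d^k\|}{\|d^k\|}\le2\nu.$$

In both cases, therefore, $\gamma_k:=\alpha_k/\beta_k$ belongs to $\Gamma=[\gamma-4\nu,\gamma+4\nu]$. We take $\nu$ so small that

$$\Gamma\subset[\gamma/2,\,1+\gamma/2],\qquad 2r(1-\nu)-r^2(1+\nu)^2\ge c_0:=\gamma(2-\gamma)/8,\quad\forall r\in\Gamma. \tag{2.1}$$

The first lemma is the contraction argument of [4, Theorem 4.1], with an arbitrary reference point.

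**Lemma 2.1** *Let $\Omega$ be closed and convex, let $\tilde u^k$ and $u^{k+1}$ be given by (1.2) and (1.4), and put*

$$\Phi_k=\|u^k-u^{k+1}\|^2+2\alpha_k(u^{k+1}-\tilde u^k)^TF(\tilde u^k).$$

*Then*

$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2-\Phi_k-2\alpha_k(\tilde u^k-v)^TF(v),\quad\forall v\in\Omega. \tag{2.2}$$

*If (1.3) holds, then $\Phi_k\ge c_0\|u^k-\tilde u^k\|^2$.*

*Proof* The projection inequality for (1.4) gives

$$\|u^{k+1}-v\|^2\le\|u^k-v\|^2-\|u^k-u^{k+1}\|^2+2\alpha_k(v-u^{k+1})^TF(\tilde u^k).$$

Insert $\tilde u^k$ in the last term and use monotonicity to obtain (2.2). The projection inequality for (1.2) gives $(u^{k+1}-\tilde u^k)^T(\beta_kF(\tilde u^k)-d^k)\ge0$. Consequently,

$$\Phi_k\ge\|u^k-u^{k+1}\|^2+2\gamma_k(u^{k+1}-\tilde u^k)^Td^k\ge2\gamma_k(u^k-\tilde u^k)^Td^k-\gamma_k^2\|d^k\|^2.$$

Now apply (1.3) and (2.1). □

In particular, every accepted trial satisfies

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-c_0\|u^k-\tilde u^k\|^2,\quad\forall u^*\in\Omega^*. \tag{2.3}$$

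The next lemma bounds the movement of the iterates by the initial residual, however large the later residuals may be.

**Lemma 2.2** *Let $\Omega=R^n$, and let $T$ be the sum of $\beta_k$ over the accepted trials with $a\le k<b$. Then $u^a,\dots,u^b$ and the predictors of these accepted trials lie within distance $CT\|g^a\|$ of $u^a$.*

*Proof* Put $x_k=\|u^k-u^a\|$ and $y_k=\|u^k-\tilde u^k\|$. For an accepted trial, (2.2) with $v=u^a$ gives

$$x_{k+1}^2\le x_k^2-c_0y_k^2+2\alpha_k\|g^a\|(x_k+y_k)\le\big(x_k+\sqrt{2/c_0}\,\alpha_k\|g^a\|\big)^2-\tfrac12c_0y_k^2.$$

This bounds $x_{k+1}$ by induction, and then it bounds $y_k$. □

We need two facts about a real matrix $J$ with $J+J^T\succeq0$ and $\|J\|\le1$. Its numerical range lies in the half-disc $\mathbb D=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ |z|\le1\}$. The theorem of Crouzeix and Palencia [5] therefore gives

$$\|P(J)\|\le(1+\sqrt2)\max_{z\in\mathbb D}|P(z)|\quad\text{for every polynomial }P. \tag{2.4}$$

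Moreover,

$$\|Jv\|\le\sigma^{-1}\|v\|+\sigma\|J^2v\|,\quad\forall v\in R^n,\ \sigma>0. \tag{2.5}$$

Indeed, $S=(I+\sigma J)^{-1}$ satisfies $\|S\|\le1$ and $\|\sigma JS\|\le1$, and $Jv=JSv+\sigma SJ^2v$.

## 3 The prediction step sizes

### 3.1 The order of the trials

Besides $\nu$, the rule uses a number $\lambda_0\in(0,\nu/2]$ and a positive integer $m$. All three depend only on $\gamma$ and $p$, and are fixed in Lemma 3.2. Put $\lambda_h=2^{h/p}\lambda_0$.

**Algorithm 1** For an integer $h\ge0$ and $\xi\in[0,1)$, the procedure $\mathrm{Block}(h,\xi)$ does nothing if $h=0$. Otherwise it performs the following steps.

Step 1. Run $\mathrm{Block}(h-1,\xi/2)$.

Step 2. Make a trial with $\beta=\lambda_h(1+\xi)^{-1/p}/L$. If it is rejected, run $\mathrm{Block}(h-1,i/m)$ for $i=0,\dots,m-1$, and repeat Step 2.

Step 3. Run $\mathrm{Block}(h-1,(1+\xi)/2)$.

Since $\mathrm{Block}(h,0)$ begins with $\mathrm{Block}(h-1,0)$, letting $h\to\infty$ defines a single sequence of trials. The algorithm performs this sequence.

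We use the following terminology.

- A call of $\mathrm{Block}(h,\xi)$ is a *block of height $h$*. The trials in its Step 2 have *height $h$*, and the accepted one is its *central trial*.
- The $m$ blocks that follow a rejection in Step 2 form a *filler of height $h-1$*.
- A *stretch* $I=[a,b)$ is the set of trials $a\le k<b$. Its length is $|I|$. Its height $h(I)$ is the largest height of an accepted trial in it, or $0$ if there is none.
- A block or filler is *complete in $I$* if it begins and ends in $I$. By convention, every stretch contains a complete block of height $0$.

A trial of height $h$ has $\lambda_{h-1}<\beta L\le\lambda_h$. Trials of height $1$ are always accepted, since $\lambda_1\le\nu$. The loop in Step 2 need not end, in which case its fillers supply all further trials.

**Lemma 3.1** *Let $A_i$ and $R_i$ be the numbers of accepted and rejected trials of height $i$ in a stretch $I$.*

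*(a) Every trial of height greater than $i$ is immediately preceded by a complete block of height $i$. Such a block has no trial of height greater than $i$, and it has at least $2^{i-j}$ accepted trials of height $j$ for $1\le j\le i$.*

*(b) The sum of $\beta_k$ over the accepted trials in $I$ is at most $C(|I|+2^{h(I)})$.*

*(c) $A_i\le2(A_{i+1}+2)+m(R_{i+1}+1)$ for $i\ge1$.*

*Proof* A trial of height $h$ follows a block of height $h-1$, which ends with a block of height $h-2$, and so on. Steps 1 and 3 give the count in (a) by induction.

By (a), the indices of two trials of height $i$ differ by at least $2^{i-1}$. Thus $A_i\le1+2^{1-i}|I|$. Multiply by $\lambda_i$ and sum over $i\le h(I)$. Since $p>1$, this gives (b).

A block of height $i$ has at most one accepted trial of height $i$. It is either Step 1 or Step 3 of a block of height $i+1$, or a member of a filler of height $i$. At most $A_{i+1}+2$ blocks of height $i+1$ and $R_{i+1}+1$ fillers of height $i$ meet $I$. This gives (c). □

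By (a), at least half of the first $t$ trials have height $1$. Hence (2.3) shows that a cluster point of $\{u^k\}$ is a solution, and then that the whole sequence converges to it. With $D=\operatorname{dist}(u^0,\Omega^*)$, it also gives the usual estimate

$$\min_{k<t}\|g^k\|^2\le CL^2D^2/t, \tag{3.1}$$

which needs no differentiability.

### 3.2 The polynomials of the method

For an affine operator with matrix $J$, an accepted trial multiplies the residual by $f_{\gamma_k}(\beta_kJ)$, where $f_r(z)=1-rz+rz^2$. With $x=\operatorname{Re}z$ and $y=|z|$, we have

$$|f_r(z)|^2=1-r(2-r)y^2+r^2y^4-2rx(1-2x+ry^2). \tag{3.2}$$

Put $\varphi_0(y)=\log|f_\gamma(\mathrm iy)|$. On $(0,\infty)$ this function changes sign once, from negative to positive. With $\zeta=\pi/p_\gamma$, it equals $\operatorname{Re}\log(1+e^{\mathrm i\zeta}\gamma y^2)$. The classical formula

$$\int_0^\infty\log(1+wx)\,x^{-1-\sigma}dx=\frac{\pi w^\sigma}{\sigma\sin\pi\sigma}\qquad(0<\sigma<1,\ |\arg w|<\pi)$$

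therefore yields

$$\int_0^\infty\varphi_0(y)\,y^{-1-q}dy=\frac{\pi\gamma^{q/2}}{q\sin(\pi q/2)}\cos\frac{\pi q}{2p_\gamma},\qquad0<q<2. \tag{3.3}$$

This integral vanishes for $q=p_\gamma$ and is negative for $q=p$. This is the source of the exponent (1.7).

The *own steps* of a block are its accepted trials outside all fillers called during it. The own steps of a filler are those of its $m$ blocks. By induction on $h$, the own steps of a complete $\mathrm{Block}(h,\xi)$ have the step sizes

$$\lambda_h(i+\xi)^{-1/p},\qquad i=1,\dots,2^h-1. \tag{3.4}$$

Indeed, Step 1 supplies the even $i$, Step 2 supplies $i=1$, and Step 3 supplies the other odd $i$. Let $\psi(y)=\min\{y^2,y^p\}$.

**Lemma 3.2** *The parameters $\nu,\lambda_0,m$ can be chosen so that the following holds. Let $Q(z)$ be the product of $f_{\gamma_k}(\beta_kz)$ over the own steps of a complete block or filler of height $h\ge1$. For $z\in\mathbb D$ and $Y=\lambda_h|z|$,*

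$$\log|Q(z)|\le\begin{cases}CY-c\psi(Y)&\text{for a block},\\-c\psi(Y)&\text{for a filler}.\end{cases}$$

*Proof* The constants in this proof do not depend on $\nu,\lambda_0,m$. By (3.2), there is $B\ge1$ with $\log|f_r(\mathrm iy)|\ge-B$ for all real $y$ and all $r\in[\gamma/2,1+\gamma/2]$. Define

$$\varphi(z)=\max\Big\{-B,\ \max_{r\in\Gamma}\log|f_r(z)|\Big\}.$$

We have $\varphi(0)=0$ and $\varphi(\bar z)=\varphi(z)$. Also, $\varphi$ is $C$-Lipschitz, since $|f_r'/f_r|\le C$ wherever $|f_r|\ge e^{-B}$. By (3.2), there is $y_0\in(0,1/4]$ such that

$$\varphi(z)\le\varphi(\mathrm i|z|),\qquad\varphi(z)\le-c(|z|^2+\operatorname{Re}z)\qquad(\operatorname{Re}z\ge0,\ |z|\le y_0). \tag{3.5}$$

Differentiation in $r$ gives $\varphi(\mathrm iy)\le\varphi_0(y)+C\nu\min\{y^2,1\}$. By (3.3) and the single sign change of $\varphi_0$, there is $c_1>0$ with

$$\int_0^Y\varphi_0(y)y^{-1-p}dy\le-2c_1,\quad\forall Y\ge y_0.$$

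We claim that, for suitable $\nu$ and $\lambda_0\le y_0$,

$$\int_\sigma^Y\varphi(yw)y^{-1-p}dy\le-c_1 \tag{3.6}$$

whenever $|w|=1$, $\operatorname{Re}w\ge0$, $0<\sigma\le\lambda_0$ and $Y\ge y_0$.

Let $\eta>0$, and suppose first that $\operatorname{Re}w\le\eta$. Use the first inequality of (3.5) for $y\le y_0$, and $\varphi(yw)\le\varphi(\mathrm iy)+C\eta y$ for $y\ge y_0$. The integral is then at most $-2c_1+C(\nu+\eta+\lambda_0^{2-p})$. We fix $\nu$ and $\eta$ so small that this is at most $-c_1$ for all small $\lambda_0$.

If $\operatorname{Re}w>\eta$, the second inequality of (3.5) and $\varphi(yw)\le Cy$ bound the integral by $C-c\eta\int_{\lambda_0}^{y_0}y^{-p}dy$. This tends to $-\infty$ as $\lambda_0\to0$, which proves the claim.

If $Y\le y_0$, every factor of $Q$ has modulus at most one, and the factor with the largest step has logarithm at most $-cY^2$. Both assertions follow.

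Let $Y\ge y_0$, and consider $G(x)=\varphi(\lambda_hx^{-1/p}z)$ on $[1,2^h]$. Its total variation is at most $CY$. By (3.6),

$$\int_1^{2^h}G(x)\,dx=pY^p\int_{\lambda_0|z|}^Y\varphi(yz/|z|)y^{-1-p}dy\le-c_1Y^p.$$

By (3.4), a block samples $G$ once in each interval of a partition of mesh $1$. Hence $\log|Q(z)|\le-c_1Y^p+CY$. A filler does the same for a partition of mesh $1/m$, so that $\log|Q(z)|\le-mc_1Y^p+CY$. For large $m$, the last expression is at most $-c_1Y^p$ for all $Y\ge y_0$. □

The parameters are now fixed. For a stretch $I=[a,b)$, let $P_{a,b}(z)$ be the product of $f_{\gamma_k}(\beta_kz)$ over its accepted trials. The next estimate holds for every pattern of rejections.

**Lemma 3.3** *Suppose that $I=[a,b)$ contains a complete block of height $j\ge0$ and $N\ge0$ complete fillers of height $h\ge1$. Then, for $z\in\mathbb D$,*

$$|P_{a,b}(z)|\le C(1+\lambda_{h(I)}|z|)^2\exp\big(-c\psi(\lambda_j|z|)-cN\psi(\lambda_h|z|)\big).$$

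*Proof* We may take $j$ to be the largest height of a complete block in $I$. Call a block of positive height *loose* if it is maximal among the complete blocks in $I$ and is not a member of a complete filler in $I$. Call an accepted trial *loose* if it lies in no complete block in $I$. The accepted trials of $I$ are partitioned into the loose trials, the own steps of the loose blocks, and the own steps of all complete fillers in $I$, at any depth.

For each height, at most two blocks meet $I$ without being complete in it. A loose trial is the central trial of such a block. A loose block is Step 1 or Step 3 of such a block, or belongs to a filler cut by an end of $I$. Each height therefore has at most two loose trials and $2m+4$ loose blocks.

By Lemma 3.1(a), at most one trial in $I$ has height greater than $j+1$. If it is accepted, its factor is at most $2(1+\lambda_{h(I)}|z|)^2$ in modulus. The other loose trials, together with the positive terms in Lemma 3.2, contribute at most

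$$C\sum_{i\le j+1}\lambda_i|z|\le C\lambda_j|z|$$

to $\log|P_{a,b}(z)|$.

If $j\ge1$, a complete block of height $j$ is loose or belongs to a complete filler. Thus the negative terms in Lemma 3.2 add up to at most $-c\psi(\lambda_j|z|)$. They also add up to at most $-cN\psi(\lambda_h|z|)$, and hence to at most the mean of these two bounds. Since $\psi$ grows faster than linearly, half of the first bound absorbs $C\lambda_j|z|$ up to a constant. If $j=0$, the terms involving $\lambda_j|z|$ are bounded. □

## 4 Rejected trials and the contraction of the residual

From now on $F$ is continuously differentiable. Let $\mathcal B$ be a closed ball containing the iterates, and put

$$\omega(\rho)=\sup\{\|F'(v)-F'(u)\|:\ u\in\mathcal B,\ \|v-u\|\le\rho\}.$$

Then $\omega(\rho)\to0$ as $\rho\to0$.

**Definition 4.1** A stretch is *$K$-regular* if every stretch $I$ contained in it satisfies $|I|\le K2^{h(I)}$.

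Consider a trial $b$ of height $h+1\ge2$. For $1\le i\le h$, let $t_i$ be the central trial of the block of height $i$ that immediately precedes $b$. Then $t_h<\dots<t_1<b$, and $[t_i,b)$ consists of the trial $t_i$ followed by a block of height $i-1$.

The key lemma says that repeated rejections of the same height force the residual to decrease.

**Lemma 4.1** *There are constants $s_0,C_*\ge1$ with the following property. Let $K\ge1$, let $s\ge s_0$ be an integer, and put $X=2^{5s}K$. Let trial $b$ have height $h+1\ge2$, and let $a\le t_h$. Suppose that $[a,b)$ is $K$-regular, that its height is at most $h+s$, and that*

$$X^4\,\frac{4^h}{\lambda_h}\,\omega\big(X^22^h\|g^a\|\big)\le1. \tag{4.1}$$

*Then:*

*(i) $\|g^b\|\le X^2\|g^a\|$.*

*(ii) If trial $b$ is rejected and $[a,b)$ contains at least $C_*2^{s/p}$ complete fillers of height $h$, then $\|g^b\|\le\frac12\|g^a\|$.*

*Proof* Put $G=\|g^a\|$, $J=F'(u^b)$ and $\Delta=\omega(X^22^hG)$. By increasing $s_0$, we may assume that $X$ exceeds any given constant. Since $\lambda_h\le2^h$, condition (4.1) implies $\Delta2^h\le X^{-4}$. Write

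$$F(u)=\ell(u)+E(u),\qquad\ell(u)=g^b+J(u-u^b).$$

Then

$$\|E(u)\|\le\Delta\|u-u^b\|\quad\text{whenever }\|u-u^b\|\le X^22^hG. \tag{4.2}$$

For an accepted trial, direct substitution gives

$$\ell(u^{k+1})=f_{\gamma_k}(\beta_kJ)\ell(u^k)+\alpha_k\beta_kJ^2E(u^k)-\alpha_kJE(\tilde u^k). \tag{4.3}$$

Put $\mu_k=\max\{\|E(u^k)\|,\|E(\tilde u^k)\|\}$.

*Propagation of the errors.* Let $t\in\{t_1,\dots,t_h,b\}$. For an accepted trial $k\in[a,t)$, let $j=j_t(k)$ be the height of $[k,t)$, and put $l=\min\{j,h\}\ge j-s$. We claim that $[k+1,t)$ contains a complete block of height $\max\{l-2,0\}$.

This is trivial for $l\le2$. Otherwise, choose an accepted trial $k'\in[k,t)$ of height $j$. If trial $t$ has height at least $l-1$, put $t'=t$. If not, then $t=t_i$ with $i<l-1$, and we put $t'=t_{l-1}<t$. In the latter case $k'<t'$, because no trial in $[t_{l-1},b)$ has height $j$. In both cases, $t'\in(k',t]$ has height at least $l-1$. The block of height $l-2$ preceding $t'$ does not contain $k'$, and the claim follows.

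Lemma 3.3 and (2.4) now give

$$\|J^rP_{k+1,t}(J)\|\le C2^{5s}\lambda_j^{-r},\qquad r=0,1,2,3. \tag{4.4}$$

Note that $\beta_k\le\lambda_j$. Applying (4.4) to the first accepted trial in $[a,t)$, if there is one, we obtain $\|P_{a,t}(J)\|\le C2^{5s}$. By regularity and Lemma 3.1(b), the sum of $\beta_k$ over the accepted trials with $j_t(k)=j$ is at most $CK2^j$. Iterating (4.3) therefore yields, for $r=0,1$,

$$\big\|J^r\big(\ell(u^t)-P_{a,t}(J)\ell(u^a)\big)\big\|\le CX\sum_{j=1}^{h+s}\frac{2^j}{\lambda_j^{1+r}}\max_{k:\,j_t(k)=j}\mu_k, \tag{4.5}$$

where an empty maximum is zero. We use this inequality twice.

*The residuals at the times $t_i$.* By Lemmas 2.2 and 3.1(b), the points $u^a,\dots,u^b$ and the accepted predictors lie within $CK2^{h+s}G$ of $u^b$. By (4.2), $\|E\|\le C\Delta K2^{h+s}G\le G$ at all of them. In particular, $\|\ell(u^a)\|\le2G$. For $r=0$, the right side of (4.5) is at most $CX^2\Delta4^h\lambda_h^{-1}G\le G$. Hence

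$$\|g^t\|\le C2^{5s}G,\qquad t\in\{t_1,\dots,t_h,b\}. \tag{4.6}$$

This proves (i).

*The error at time $b$.* Let $k$ be accepted, with $j_b(k)=j$. If $j<h$, then $k>t_{j+1}$. Apply Lemma 2.2 to $[t_{j+1},b)$ and use (4.6). It follows that $u^k$ and $\tilde u^k$ lie within $CX2^jG$ of $u^b$. For $j\ge h$, the same bound follows from the preceding paragraph. Thus $\mu_k\le C\Delta X2^jG$ in all cases.

Write $g^b=v+e$ with $v=P_{a,b}(J)\ell(u^a)$. The sequences $4^j/\lambda_j$ and $4^j/\lambda_j^2$ increase geometrically, so (4.5) and (4.1) give

$$\|e\|+\lambda_h\|Je\|\le CX^2\Delta\frac{4^{h+s}}{\lambda_h}G\le\frac CXG. \tag{4.7}$$

*The rejection.* Assume the hypotheses of (ii), with $N\ge C_*2^{s/p}$ fillers. Lemma 3.3 and (2.4) give

$$\lambda_h^2\|J^2v\|\le CG\sup_{y\ge0}y^2(1+2^{s/p}y)^2e^{-cN\psi(y)}\le C\Big(\frac1N+\frac{4^{s/p}}{N^2}\Big)G\le\frac C{C_*}G. \tag{4.8}$$

We have $\beta_b\le2\lambda_h$, so (4.6) shows that (4.2) applies to $\tilde u^b$. Moreover, $\Delta\beta_b\le\nu/4$. Since the trial fails (1.3),

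$$\nu\|g^b\|<\|F(\tilde u^b)-g^b\|\le\beta_b\|Jv\|+\beta_b\|Je\|+\frac\nu4\|g^b\|.$$

Inequality (2.5) with $\sigma=4\beta_b/\nu$ gives

$$\beta_b\|Jv\|\le\frac\nu4\big(\|g^b\|+\|e\|\big)+\frac4\nu\beta_b^2\|J^2v\|.$$

Combining these inequalities with (4.7) and (4.8), we find $\|g^b\|\le C(C_*^{-1}+X^{-1})G$. Large $C_*$ and $s_0$ give (ii). □

## 5 Convergence rate of the PC methods

### 5.1 Monotone equations

All our rates follow from one estimate. The number $\tau$ in it belongs to the analysis and is not supplied to the algorithm.

**Theorem 5.1** *Let $\gamma\in(0,2)$ and $p\in(p_\gamma,2)$. There is $C_1=C_1(\gamma,p)$ with the following property. Let $\Omega=R^n$, and let $F$ be monotone, $L$-Lipschitz and continuously differentiable, with a zero. Let $\{u^k\}$ be generated by Algorithm 1, with $\alpha_k=\gamma\beta_k$ or with (1.5). Let*

$$k_0\ge0,\qquad D\ge\operatorname{dist}(u^{k_0},\Omega^*),\qquad0<\epsilon\le LD/2,\qquad\Lambda=\log_2(4LD/\epsilon).$$

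*If $\tau\in[1,LD/\epsilon]$ satisfies*

$$\Lambda^{C_1}\tau^{2p-1}\,\omega\big(\Lambda^{C_1}\tau^p\epsilon/L\big)\le L, \tag{5.1}$$

*then $\|F(u^k)\|\le\epsilon$ for some $k$ with*

$$0\le k-k_0\le\Lambda^{C_1}\tau^{p-2}(LD/\epsilon)^2. \tag{5.2}$$

*Proof* Put $h_*=1+\lfloor p\log_2\tau\rfloor$ and $\rho=\lambda_{h_*}\epsilon$. Then

$$2^{h_*}\le2\tau^p,\qquad\lambda_{h_*}\ge\lambda_0\tau,\qquad h_*\le2\Lambda.$$

Call an accepted trial *long* if $\|u^k-\tilde u^k\|\ge\rho$. By (2.3), there are at most $D^2/(c_0\rho^2)$ long trials from $k_0$ on.

Call a stretch *idle* if it starts at or after $k_0$, contains no long trial, and has $\|g^k\|>\epsilon$ at all its trials. An idle stretch has height at most $h_*$, and its residuals lie in $(\epsilon,D]$. We will bound its length.

Let $s\ge s_0$ be the least integer such that

$$mN\Lambda^2\le2^s,\qquad\text{where }N=\lceil C_*2^{s/p}\rceil. \tag{5.3}$$

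Since $p>1$ and $\Lambda\ge3$, it exists and $2^s\le\Lambda^C$. Put $K=2C_2N\Lambda$ and $X=2^{5s}K$, where the constant $C_2\ge1$ is chosen below. Then $X\le\Lambda^C$. For large $C_1$, condition (5.1) implies

$$X^4\frac{4^{h_*}}{\lambda_{h_*}}\,\omega\big(2X^42^{h_*}\epsilon\big)\le1.$$

Since $2^h/\lambda_h$ increases with $h$, it follows that

$$\text{(4.1) holds whenever }h\le h_*\text{ and }\|g^a\|\le2X^2\rho/\lambda_h. \tag{5.4}$$

We claim that every idle stretch satisfies

$$|I|\le\tfrac12K2^{h(I)}. \tag{5.5}$$

Suppose not, and let $I$ be a shortest counterexample. Its proper substretches satisfy (5.5). Removing its last trial gives $|I|\le\frac12K2^{h(I)}+1$, so $I$ is $K$-regular. Define $A_i$ and $R_i$ for $I$ as in Lemma 3.1.

Fix $1\le h\le h(I)$, and split $I$ into pieces by removing its accepted trials of height greater than $h+s$. By Lemma 3.1(a), at least $2^{s-1}$ accepted trials of height $h+1$ lie between any two removed trials. So there are at most $2+2^{1-s}A_{h+1}$ pieces.

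Let $b_0<b_1<\cdots$ be the rejected trials of height $h+1$ in one piece. For $i\ge1$, the block of height $h$ preceding $b_i$ lies in the piece. Its central trial is not long, so the residual there is less than $\rho/\lambda_{h-1}\le2\rho/\lambda_h$. Take this trial as $a$ in Lemma 4.1(i), as (5.4) permits. We obtain

$$\|g^{b_i}\|\le2X^2\rho/\lambda_h,\qquad i\ge1.$$

The stretch $[b_i,b_{i+N})$ contains $N$ complete fillers of height $h$. Hence (5.4) and Lemma 4.1(ii) give

$$\|g^{b_{i+N}}\|\le\tfrac12\|g^{b_i}\|,\qquad i\ge1,$$

whenever $b_{i+N}$ exists. The residuals lie in $(\epsilon,D]$ and $N\ge2$, so the piece has at most $N\Lambda$ such rejections. Consequently,

$$R_{h+1}\le N\Lambda\big(2+2^{1-s}A_{h+1}\big). \tag{5.6}$$

Insert (5.6) in Lemma 3.1(c) and use (5.3). This gives

$$A_h\le2(1+1/\Lambda)A_{h+1}+CN\Lambda.$$

Since $A_{h(I)+1}=0$ and $h(I)\le2\Lambda$, we conclude that $A_h\le CN\Lambda2^{h(I)-h}$. There are no rejections of height $1$. By Lemma 3.1(a), at most one trial in $I$ has height greater than $h(I)+1$. Summing over the heights and using (5.6) once more, we obtain

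$$|I|\le CN\Lambda2^{h(I)}.$$

This last constant does not depend on $C_2$. Choosing $C_2$ at least as large gives a contradiction, and (5.5) is proved.

Until the residual first drops to $\epsilon$, the trials from $k_0$ on consist of long trials and the idle stretches around them. Their number is at most

$$\Big(1+\frac{D^2}{c_0\rho^2}\Big)\big(1+K2^{h_*}\big)\le CK\tau^{p-2}(D/\epsilon)^2,$$

where we used $\tau\le D/\epsilon$. This proves (5.2) for large $C_1$. □

The first consequence is global and independent of the dimension.

**Theorem 5.2** *In the setting of Theorem 5.1 with $k_0=0$, suppose that*

$$\|F'(u)-F'(v)\|\le H\|u-v\|^\theta,\quad\forall u,v\in R^n,$$

*where $H\ge0$ and $\theta\in(0,1]$. Then some iterate satisfies $\|F(u^k)\|\le\epsilon$ within*

$$\Lambda^C\left[\Big(\frac{LD}\epsilon\Big)^p+\Big(\frac{H\epsilon^\theta}{L^{1+\theta}}\Big)^{\frac{2-p}{2p-1+p\theta}}\Big(\frac{LD}\epsilon\Big)^2\right] \tag{5.7}$$

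*trials.*

*Proof* Condition (5.1) holds if

$$\tau\le\tau_1:=\big(\Lambda^{2C_1}H\epsilon^\theta/L^{1+\theta}\big)^{-1/(2p-1+p\theta)},$$

where $\tau_1=\infty$ for $H=0$. If $\tau_1\ge1$, take $\tau=\min\{\tau_1,LD/\epsilon\}$ in Theorem 5.1. If $\tau_1<1$, then $\tau_1^{p-2}>1$, and (3.1) gives the result. □

As $\gamma\to0$ we may let $p\to1$. For $\theta=1$, the bracket in (5.7) then tends to

$$\frac{LD}\epsilon+\frac{L\sqrt H\,D^2}{\epsilon^{3/2}}.$$

This gives the bound $O(\epsilon^{-3/2-\delta})$ for every $\delta>0$. The second consequence needs no quantitative smoothness.

**Theorem 5.3** *Let $F$ and $\{u^k\}$ be as in Theorem 5.1, and suppose that (1.6) holds near the limit of $\{u^k\}$. Then, for all sufficiently large $k$,*

$$\operatorname{dist}(u^{k+t},\Omega^*)\le\tfrac12\operatorname{dist}(u^k,\Omega^*)\quad\text{whenever }t\ge\kappa^p(\log_28\kappa)^C. \tag{5.8}$$

*Proof* Apply Theorem 5.1 with $k_0=k$, $D=\operatorname{dist}(u^k,\Omega^*)$, $\epsilon=LD/(2\kappa)$ and $\tau=2\kappa$. The numbers $\tau$ and $\Lambda=\log_28\kappa$ do not depend on $k$, while $\epsilon\to0$. Thus (5.1) holds for large $k$. By (1.6), residual $\epsilon$ implies distance at most $D/2$. By (2.3), the distance does not increase afterwards. □

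### 5.2 Nonlinear complementarity problems

Let $\Omega=R^n_+$, $u^0\in\Omega$ and $\alpha_k=\gamma\beta_k$. The test (1.3) also measures components of $F$ that the projection discards, so we replace it. Compute the candidate $\bar u^k=P_\Omega[u^k-\alpha_kF(\tilde u^k)]$, and evaluate $\Phi_k$ with $\bar u^k$ in place of $u^{k+1}$. Accept the trial if its height is $1$, or if both

$$\Phi_k\ge c_0\|u^k-\tilde u^k\|^2,\qquad\|(u^k-\bar u^k)-\gamma(u^k-\tilde u^k)\|\le\gamma\nu\|u^k-\tilde u^k\|. \tag{5.9}$$

**Theorem 5.4** *Let $F$ be monotone, $L$-Lipschitz and continuously differentiable on $R^n$, and let $\Omega^*\ne\emptyset$. Algorithm 1 with this test converges to a solution $u^*$. Put $S=\{i:u_i^*>0\}$. Suppose that $u^*+F(u^*)>0$ and that the principal submatrix $F'(u^*)_{SS}$ is invertible. Then (5.8) holds for all sufficiently large $k$, with $\kappa=\max\{1,\,2L\|(F'(u^*)_{SS})^{-1}\|\}$.*

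*Proof* By Lemma 2.1, every accepted trial satisfies (2.3). Convergence follows from the trials of height $1$, as in Sect. 3.1.

The rest is the usual identification of active constraints [3]. Let $h_*$ correspond to $\tau=2\kappa$, and consider the trials that are accepted or have height at most $h_*+1$. Along them, $\tilde u^k\to u^*$ and $\bar u^k\to u^*$. For accepted trials this follows from (2.3), and for the others from the boundedness of their step sizes.

For $i\notin S$ we have $F_i(u^*)>0$, and the step sizes are bounded away from zero. Thus $\tilde u_i^k=\bar u_i^k=0$ in all late trials under consideration, and $u_i^k=0$ for all large $k$. If $S$ is empty, the method has reached $u^*$. For $i\in S$, the projection is eventually inactive.

These trials are therefore trials of the unconstrained method for $\hat F(v)=F_S(v,0)$, which is monotone, $L$-Lipschitz and continuously differentiable. The second condition in (5.9) becomes (1.3) for $\hat F$, and it implies the first by Lemma 2.1.

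The proof of Theorem 5.1 uses the test in only two ways: accepted trials pass it, and rejected trials of height at most $h_*+1$ fail it. Hence it applies to $\hat F$ for large $k_0$. Finally, $\|v-u_S^*\|\le(\kappa/L)\|\hat F(v)\|$ near $u^*_S$. The proof of Theorem 5.3 thus halves $\|u^k-u^*\|$ in the stated number of trials. The hypotheses also make $u^*$ an isolated solution, so the convex set $\Omega^*$ equals $\{u^*\}$. □

## 6 Comparison with the extragradient method

We now show that $p_\gamma$ is the exact threshold. The bound allows step sizes of either sign, chosen with full knowledge of the problem and without any test. For $\gamma=1$ its exponent is the one found in [17].

**Theorem 6.1** *Let $\gamma\in(0,2)$ and $\kappa\ge1$. In a suitable finite dimension, there are a skew-symmetric matrix $M$ with singular values in $[1/\kappa,1]$ and a unit vector $u^0$ with the following property. Let $F(u)=Mu$ and*

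$$u^{k+1}=u^k-\alpha_kF\big(u^k-\beta_kF(u^k)\big),$$

*where for each $k$ either $\alpha_k=0$ or $|\alpha_k|\ge\gamma|\beta_k|$. Then*

$$\|u^t\|\ge\exp(-C_\gamma\,t\,\kappa^{-p_\gamma}),\quad\forall t\ge0,$$

*where $C_\gamma$ depends only on $\gamma$.*

*Proof* Put $q=p_\gamma$. Let $W$ be a random variable with density $q\kappa^{-q}w^{-1-q}$ on $[1/\kappa,\infty)$. By (3.3) and the single sign change of $\varphi_0$,

$$\mathbb E\,\varphi_0(bW)=q(b/\kappa)^q\int_{b/\kappa}^\infty\varphi_0(y)y^{-1-q}dy\ge0,\quad\forall b>0.$$

Let $W'$ be $\min\{W,1\}$ rounded down to the grid $\{\kappa^{-1}\exp(i\kappa^{-q}):i=0,1,\dots\}$. It takes finitely many values, and

$$\mathbb E\log(W/W')\le\kappa^{-q}+\mathbb E\max\{\log W,0\}\le2\kappa^{-q}.$$

Since $y\varphi_0'(y)$ is bounded, we have $\mathbb E\,\varphi_0(bW')\ge-C_\gamma\kappa^{-q}$ for all $b>0$.

Let $M$ have one diagonal block $w\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ for each value $w$ of $W'$. Give the corresponding part of $u^0$ the squared norm $\mathbb P(W'=w)$. One iteration multiplies the squared norm of this part by

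$$1-(2\alpha_k\beta_k-\alpha_k^2)w^2+\alpha_k^2\beta_k^2w^4. \tag{6.1}$$

If $\alpha_k\beta_k\le0$, this is at least one. Otherwise, write $\alpha_k\beta_k=\gamma b_k^2$ with $b_k>0$. Then $\alpha_k^2\ge\gamma^2b_k^2$, so (6.1) is at least $\exp(2\varphi_0(b_kw))$. Summing over the indices $k<t$ of the second kind and using Jensen's inequality, we obtain

$$\|u^t\|^2\ge\mathbb E\exp\Big(2\sum_k\varphi_0(b_kW')\Big)\ge\exp(-2C_\gamma t\kappa^{-q}).\qquad\square$$

This problem has the unique solution $0$ and satisfies (1.6) with $L=1$. Halving the error takes at least a constant times $\kappa^{p_\gamma}$ iterations, both at the start and on average in the long run. Taking $\kappa=1/(2\epsilon)$ shows that reaching residual $\epsilon$ takes at least a constant times $\epsilon^{-p_\gamma}$ iterations.

For $\alpha_k=\gamma\beta_k$, the threshold $p_\gamma$ is therefore sharp in Theorem 5.3 and in the affine case of Theorem 5.2. For the choice (1.5) under the test (1.3), the lower bound applies with $\gamma(1-2\nu)$ in place of $\gamma$, and so gives the same threshold as $\nu\to0$.

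If instead $|\beta_k|\le1$, then (6.1) is at least $1-w^2$ for every $\alpha_k$. A single block with $w=1/\kappa$ then requires order $\kappa^2$ iterations. Table 1 summarizes the comparison.

**Table 1** Best worst-case exponent of $\kappa$ in the eventual cost of halving the error, for continuously differentiable monotone Lipschitz equations satisfying (1.6)

| Step sizes | Infimum of the exponent |
|---|---|
| $\beta_k\le1/L$, any correction step | $2$ |
| $\alpha_k=\gamma\beta_k$, any prediction steps | $p_\gamma$ |
| EG method, any step sizes | $3/2$ |
| PC methods with the test (1.3), as $\gamma\to0$ | $1$ |

## 7 Conclusions

For monotone Lipschitz equations with Hölder continuous Jacobian, the EG and PC methods can be accelerated by a power of the accuracy through the choice of their step sizes alone. Both keep the contraction property. Under a local error bound, the attainable exponent is determined exactly by the ratio of the correction step to the prediction step. For a fixed prediction step, the ergodic bound of [4] favors a relaxation factor near $2$. With long prediction steps, a small factor is better by a power of the condition number.

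The constants in our proofs are not explicit and may be large, so we make no claim about practical performance. We do not know whether the global exponents in Theorem 5.2 are optimal for nonlinear operators, or whether a schedule fixed in advance can attain them. For constrained problems we have proved only the local result of Theorem 5.4.
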